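\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}[section]

\newcommand{\pre}{\widehat{A\beta^{*}}}

\title{One short proof, with optimal constants, for the\\Transductive LASSO and Dantzig Selector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alquier and Hebiri gave sparsity inequalities for transductive versions of the LASSO and the Dantzig Selector.
We treat both estimators and both losses in one elementary proof: move the estimator towards the true parameter, then complete a square in each coordinate of the support.
The assumptions are unchanged.
For the LASSO, the constants $72$ and $24\sqrt2$ improve to $18$ and $4\sqrt2$.
For the Dantzig Selector, the printed constants $8$ and $2\sqrt2$ are incorrect, and we obtain $32$ and $8\sqrt2$.
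Examples with two covariates show that none of our four constants can be lowered.
\end{abstract}

\section{Introduction}

In transductive regression \cite{Vapnik}, the points at which a prediction is wanted are known in advance, and the estimator may depend on them.
We observe
$$
Y=X\beta^{*}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^{2}\mathbf I_{n}),
$$
where $\beta^{*}\in\mathbb R^{p}$ is unknown, $\sigma>0$ is known, and $X$ is a deterministic $n\times p$ matrix whose columns have Euclidean norm $\sqrt n$.
Appending $m-n$ unlabeled instances to the rows of $X$ gives an $m\times p$ matrix $Z$, and the target is $Z\beta^{*}$.
A prime denotes transposition, and $\|v\|_{0}$ is the number of non-zero coordinates of $v$.

Alquier and Hebiri \cite{AH} adapted the LASSO \cite{Tib} and the Dantzig Selector \cite{CT} to this problem.
Their main results, Theorems~4.1 and~4.3, are Sparsity Inequalities (SI) for the prediction loss and the $\ell_{1}$ loss.
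Our references to their statements and constants concern the preprint of May 2010 only.

Such inequalities are well understood for the ordinary estimators, and the deterministic part of the known proofs carries over to the transductive ones.
Bickel, Ritov and Tsybakov \cite{BRT} analyzed the two estimators in parallel under a restricted eigenvalue assumption; see also \cite{BTW,YZ} and \cite[Chapter~6]{BvdG}.
Sharper LASSO bounds were derived from first-order optimality conditions by Koltchinskii, Lounici and Tsybakov \cite{KLT} and by Sun and Zhang \cite{SZ}.
A concise account is given by van de Geer \cite[Section~1.3]{vdG14}.
Our upper bounds have the same constants as \cite[Theorem~7.1]{BRT} for the Dantzig Selector and as \cite{SZ} for the LASSO, so these values are not new.

This note contributes two things:
\begin{itemize}
\item a single proof of the four inequalities, which uses no subdifferential calculus, no Cauchy--Schwarz step and no second pass for the $\ell_{1}$ loss;
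\item examples showing that this proof gives the best possible constants. In particular, Theorem~4.1 of \cite{AH} is false as printed, and we prove it with the smallest constants for which it is true.
\end{itemize}

Section~\ref{sec:def} recalls the estimators.
Section~\ref{sec:results} states the results and compares the argument with earlier ones.
The proofs, which rely on no outside result, are in Section~\ref{sec:proofs}.

\section{Definition of the estimators}
\label{sec:def}

As in \cite{AH}, fix any $q\times p$ matrix $A$, any preliminary estimator $\pre$ of $A\beta^{*}$, and $\lambda>0$.

\begin{dfn}[The Transductive LASSO]
We write $\hat\beta_{A,\lambda}$ for any minimizer over $\mathbb R^{p}$ of
$$
\beta\mapsto\big\|\pre-A\beta\big\|_{2}^{2}+2\lambda\|\beta\|_{1}.
$$
\end{dfn}

\begin{dfn}[The Transductive Dantzig Selector]
We write $\tilde\beta_{A,\lambda}$ for any minimizer of $\|\beta\|_{1}$ under the constraint
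$$
\big\|A'(\pre-A\beta)\big\|_{\infty}\le\lambda .
$$
\end{dfn}

The transductive case proper is $A=\sqrt{n/m}\,Z$.
The choice $A=X$, $\pre=Y$ gives back the ordinary estimators.

\section{Theoretical results}
\label{sec:results}

\subsection{Assumptions}

Let $S=\{j:\beta^{*}_{j}\neq0\}$. For $\kappa>0$ and $\eta\in\,]0,1[$, put
$$
\delta=\kappa\sigma\sqrt{2n\log(p/\eta)} .
$$
The two assumptions are those of \cite{AH}.
\begin{description}
\item[Assumption $H(A,\tau)$:] for some $c(A,\tau)>0$ and all $\alpha\in\mathbb R^{p}$,
$$
\sum_{j\notin S}|\alpha_{j}|\le\tau\sum_{j\in S}|\alpha_{j}|
\quad\Longrightarrow\quad
\|A\alpha\|_{2}^{2}\ge n\,c(A,\tau)\sum_{j\in S}\alpha_{j}^{2}.
$$
\item[Assumption ${\rm conf}(\pre,\kappa,\eta)$:] the event $\|A'(\pre-A\beta^{*})\|_{\infty}\le\delta$ has probability at least $1-\eta$.
\end{description}
The first is the restricted eigenvalue assumption of \cite{BRT}, imposed at the set $S$ only.

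\subsection{Main results}

We begin with the Dantzig Selector.

\begin{thm}
\label{thm:ds}
Suppose that $H(A,1)$ and ${\rm conf}(\pre,\kappa,\eta)$ hold, and take $\lambda=\delta$.
With probability at least $1-\eta$, both
$$
\big\|A(\tilde\beta_{A,\lambda}-\beta^{*})\big\|_{2}^{2}
\le\frac{32\,\kappa^{2}\sigma^{2}\|\beta^{*}\|_{0}}{c(A,1)}\log\frac p\eta
\quad\text{and}\quad
\big\|\tilde\beta_{A,\lambda}-\beta^{*}\big\|_{1}
\le\frac{8\sqrt2\,\kappa\sigma\|\beta^{*}\|_{0}}{c(A,1)}\sqrt{\frac{\log(p/\eta)}n}.
$$
\end{thm}

Theorem~4.1 of \cite{AH} has $8$ and $2\sqrt2$ in place of $32$ and $8\sqrt2$.
Its proof drops a factor $2$ at the Cauchy--Schwarz step: for the error vector $h$, it bounds $2\sum_{j\in S}|h_{j}|$ by $(|S|\sum_{j\in S}h_{j}^{2})^{1/2}$.
Theorem~\ref{thm:opt} below shows that no other proof can recover the printed constants.

\begin{thm}
\label{thm:lasso}
Suppose that $H(A,3)$ and ${\rm conf}(\pre,\kappa,\eta)$ hold, and take $\lambda=2\delta$.
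With probability at least $1-\eta$, both
$$
\big\|A(\hat\beta_{A,\lambda}-\beta^{*})\big\|_{2}^{2}
\le\frac{18\,\kappa^{2}\sigma^{2}\|\beta^{*}\|_{0}}{c(A,3)}\log\frac p\eta
\quad\text{and}\quad
\big\|\hat\beta_{A,\lambda}-\beta^{*}\big\|_{1}
\le\frac{4\sqrt2\,\kappa\sigma\|\beta^{*}\|_{0}}{c(A,3)}\sqrt{\frac{\log(p/\eta)}n}.
$$
\end{thm}

This strengthens Theorem~4.3 of \cite{AH}, where the constants are $72$ and $24\sqrt2$.
The factor $\kappa\sigma$ is missing from the $\ell_{1}$ bound printed there.
Theorem~\ref{thm:lasso} implies even that literal bound when $\kappa\sigma\le6$, but in general the factor is needed (see the end of Section~\ref{sec:proofopt}).

Dividing the prediction bounds by $n$ gives the transductive SI.

\begin{cor}
Let $A=\sqrt{n/m}\,Z$. In the settings of Theorems~\ref{thm:ds} and~\ref{thm:lasso} respectively, with probability at least $1-\eta$,
\begin{align*}
\frac1m\big\|Z(\tilde\beta_{A,\delta}-\beta^{*})\big\|_{2}^{2}
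&\le\frac{32\,\kappa^{2}\sigma^{2}\|\beta^{*}\|_{0}}{c(A,1)}\,\frac{\log(p/\eta)}n,\\
\frac1m\big\|Z(\hat\beta_{A,2\delta}-\beta^{*})\big\|_{2}^{2}
&\le\frac{18\,\kappa^{2}\sigma^{2}\|\beta^{*}\|_{0}}{c(A,3)}\,\frac{\log(p/\eta)}n.
\end{align*}
\end{cor}

\subsection{Examples showing that the constants are optimal}

\begin{thm}
\label{thm:opt}
Fix $\eta\in\,]0,1[$.
If any one of the constants $32$, $8\sqrt2$, $18$, $4\sqrt2$ in Theorems~\ref{thm:ds} and~\ref{thm:lasso} is replaced by a smaller number, the resulting statement is false.
This is already so for $n=p=2$, $\|\beta^{*}\|_{0}=1$ and $A=\sqrt{n/m}\,Z$, with a preliminary estimator that satisfies ${\rm conf}(\pre,\kappa,\eta)$ for every value of $\beta^{*}$.
\end{thm}

Optimality is meant under the stated assumptions, which allow a biased preliminary estimator and columns of $A$ with unequal norms.
We make no such claim for the special case $A=X$, $\pre=Y$.
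Lower bounds and explicit examples for the ordinary LASSO can be found in \cite{vdG17,vdG18,Bellec}.
Our main example has an inverse Gram matrix that is not diagonally dominant; under diagonal dominance, the two estimators coincide for equal $\lambda$ \cite{MRY}.

\subsection{A discussion on the proof}

In \cite{AH}, each estimator has its own proof.
Each proof passes from the $\ell_{1}$ norm to the $\ell_{2}$ norm by Cauchy--Schwarz, solves an inequality involving the square root of the prediction loss, and substitutes the result back to control the $\ell_{1}$ loss.
The sharp LASSO arguments in \cite{SZ,vdG14}, which also cover non-sparse parameters, start from the Karush--Kuhn--Tucker conditions and treat the $\ell_{1}$ loss in a further theorem.

Here one comparison along a segment, \eqref{eq:move}, serves both estimators and replaces the optimality conditions.
Assumption $H(A,\tau)$ is invoked once, in \eqref{eq:square}, where it reduces the problem to maximizing a parabola in each coordinate.
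All four bounds are read off this one line, at $u=2\delta$, $3\delta$ and $4\delta$.

The ingredients are classical.
The cone argument is that of \cite{CT,BRT}.
Comparison along a segment is the usual route to a variational inequality, as for the two point inequality in \cite{vdG16}.
The inequality $2xy\le x^{2}+y^{2}$ is applied to norms in \cite{BTW,BvdG,vdG14}, while we apply it to coordinates.
The proof is thus a streamlining of the classical method.
Compared with the best earlier arguments specialized to the present setting, which are already short, it saves only a few steps.

\section{Conclusion}

The SI for the Transductive LASSO and Dantzig Selector follow together from a comparison along a segment and the completion of a square.
Under the assumptions of \cite{AH}, this argument loses nothing in the constants.
Better constants would require more information on $A$ or on the preliminary estimator.

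\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorems \ref{thm:ds} and \ref{thm:lasso}}

\begin{proof}
Put $\xi=\pre-A\beta^{*}$ and work on the event $\|A'\xi\|_{\infty}\le\delta$.
Let $(\theta,\tau)$ be either $(\tilde\beta_{A,\delta},1)$ or $(\hat\beta_{A,2\delta},3)$, and write
$$
h=\theta-\beta^{*},\qquad Q=\|Ah\|_{2}^{2},\qquad a=\sum_{j\in S}|h_{j}|,\qquad s=|S|,\qquad \gamma=n\,c(A,\tau).
$$
For $0<t\le1$, moving from $\theta$ to $\theta-th$ raises $|\theta_{j}|$ by at most $t|h_{j}|$ if $j\in S$, and lowers it by exactly $t|h_{j}|$ if $j\notin S$. Hence
\begin{equation}
\label{eq:move}
\|\theta-th\|_{1}-\|\theta\|_{1}\le t\,(2a-\|h\|_{1}).
\end{equation}

\noindent{\it Dantzig Selector.}
Both $\theta$ and $\beta^{*}$ satisfy the constraint, so $\|A'Ah\|_{\infty}\le2\delta$ and $\|\theta\|_{1}\le\|\beta^{*}\|_{1}$.
Using $Q=h'A'Ah$, and \eqref{eq:move} with $t=1$, we get
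\begin{equation}
\label{eq:D}
Q\le2\delta\|h\|_{1}\le4\delta a .
\end{equation}

\noindent{\it LASSO.}
The residual at $\theta-th$ is $\xi-(1-t)Ah$, and the criterion is minimal at $t=0$. So, by \eqref{eq:move},
$$
0\le 2t\,\xi'Ah-(2t-t^{2})\,Q+4\delta t\,(2a-\|h\|_{1}).
$$
Bound $\xi'Ah$ by $\delta\|h\|_{1}$, divide by $2t$ and let $t\to0$:
\begin{equation}
\label{eq:L}
Q+\delta\|h\|_{1}\le4\delta a .
\end{equation}

\noindent{\it Conclusion.}
In both cases $\|h\|_{1}\le(1+\tau)a$, so $H(A,\tau)$ applies to $h$. For every real $u$,
\begin{equation}
\label{eq:square}
2ua-Q\le\sum_{j\in S}\big(2u|h_{j}|-\gamma h_{j}^{2}\big)\le\frac{u^{2}s}\gamma .
\end{equation}
For the Dantzig Selector, \eqref{eq:D} and \eqref{eq:square} give
$$
Q\le2\delta\|h\|_{1}\le8\delta a-Q\le\frac{16\,\delta^{2}s}\gamma .
$$
For the LASSO, \eqref{eq:L} implies $Q\le3\delta a$ because $a\le\|h\|_{1}$. So \eqref{eq:L} and \eqref{eq:square} give
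$$
Q\le6\delta a-Q\le\frac{9\,\delta^{2}s}\gamma,
\qquad
\delta\|h\|_{1}\le4\delta a-Q\le\frac{4\,\delta^{2}s}\gamma .
$$
Since $\delta^{2}=2n\kappa^{2}\sigma^{2}\log(p/\eta)$, these are the four stated bounds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}
\label{sec:proofopt}

\begin{proof}
We keep the notation $h,Q,s,\gamma$. In our examples $s=\delta=1$, so the bounds read
$$
\gamma Q\le16,\quad\gamma\|h\|_{1}\le8\quad\text{(Dantzig Selector)},
\qquad
\gamma Q\le9,\quad\gamma\|h\|_{1}\le4\quad\text{(LASSO)}.
$$

\noindent{\it The model.}
Let $n=p=2$, $X=\sqrt2\,\mathbf I_{2}$, $\beta^{*}=(20,0)'$, $v=(-1,1)'$ and $\mathbf 1=(1,1)'$.
Given a positive definite $2\times2$ matrix $G$, choose $m\ge4$ so large that $\frac m2G-2\mathbf I_{2}$ is positive semidefinite.
As unlabeled instances, take the two rows of its symmetric square root and $m-4$ zero rows.
Then $A=\sqrt{2/m}\,Z$ satisfies $A'A=G$.

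For $0<\sigma<1$, choose $\kappa$ so that $\delta=1$, and set
$$
\pre=A\big(X^{-1}Y+(1-\sqrt\sigma)\,G^{-1}v\big).
$$
The vector
$$
z=A'(\pre-A\beta^{*})=GX^{-1}\varepsilon+(1-\sqrt\sigma)\,v
$$
does not depend on $\beta^{*}$.
The event $E=\{\|GX^{-1}\varepsilon\|_{\infty}\le\sqrt\sigma\}$ has probability tending to $1$ as $\sigma\to0$.
On $E$ we have $\|z\|_{\infty}\le1$ and $\|z-v\|_{\infty}\le2\sqrt\sigma$.
In particular, ${\rm conf}(\pre,\kappa,\eta)$ holds for small $\sigma$.
Below, arrows denote limits as $\sigma\to0$ with $G$ fixed, and these limits are uniform on $E$.

In terms of $h=\beta-\beta^{*}$, the Dantzig constraint is $\|Gh-z\|_{\infty}\le1$.
Up to an additive constant, the LASSO criterion is the strictly convex function
\begin{equation}
\label{eq:crit}
h'Gh-2z'h+4\|\beta^{*}+h\|_{1}.
\end{equation}
For $M\ge3$, consider
$$
G=\begin{pmatrix}M-1&M\\M&M+2\end{pmatrix},
\qquad
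G^{-1}=\frac1{M-2}\begin{pmatrix}M+2&-M\\-M&M-1\end{pmatrix}.
$$
The identity
$$
\alpha'G\alpha=\frac{M-2}{M+2}\,\alpha_{1}^{2}+(M+2)\Big(\alpha_{2}+\frac M{M+2}\,\alpha_{1}\Big)^{2}
$$
shows that $H(A,1)$ and $H(A,3)$ hold with $\gamma=(M-2)/(M+2)$.

\medskip
\noindent{\it Dantzig Selector.}
Parametrize the feasible set by $w=Gh-z\in[-1,1]^{2}$. Then
\begin{equation}
\label{eq:lp}
\|\beta^{*}+h\|_{1}\ge\mathbf 1'(\beta^{*}+h)=\mathbf 1'(\beta^{*}+G^{-1}z)+\frac{2w_{1}-w_{2}}{M-2}.
\end{equation}
The right-hand side has the unique minimizer $w=v$, which corresponds to
$$
h=G^{-1}(z+v)\longrightarrow2G^{-1}v=\frac{(-4M-4,\;4M-2)'}{M-2}.
$$
The first coordinate of the limit is at least $-16$ and the second is positive.
So, for small $\sigma$, both coordinates of $\beta^{*}+h$ are positive, and \eqref{eq:lp} is an equality at this point.
It is therefore the unique Dantzig Selector, and
$$
\gamma Q\longrightarrow\frac{16M+4}{M+2},\qquad\gamma\|h\|_{1}\longrightarrow\frac{8M+2}{M+2}.
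$$
For large $M$, these limits are arbitrarily close to $16$ and $8$.

\medskip
\noindent{\it LASSO.}
With the same $G$, let
$$
h=G^{-1}(z-2\cdot\mathbf 1)\longrightarrow\frac{(-2M-6,\;2M+1)'}{M-2}.
$$
Again both coordinates of $\beta^{*}+h$ are positive for small $\sigma$.
The gradient of \eqref{eq:crit} at $h$ is then $2Gh-2z+4\cdot\mathbf 1=0$, so $\beta^{*}+h$ is the LASSO.
Thus $\gamma\|h\|_{1}\to(4M+7)/(M+2)$, which is arbitrarily close to $4$ for large $M$.

For the prediction loss, take instead $G=\mathbf I_{2}$ and $\gamma=1$.
Then \eqref{eq:crit} separates over the coordinates, and since $\|z\|_{\infty}\le1$ its minimizer is $h=(z_{1}-2,0)'$.
Hence $\gamma Q\to9$.

\medskip
So if one of the four constants is lowered, there is a $G$ for which the corresponding bound fails throughout $E$ for all small $\sigma$.
As $\mathbb P(E)\to1$, that bound cannot hold with probability at least $1-\eta$.
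\end{proof}

These examples also justify the two corrections to \cite{AH}.
In the present units, Theorem~4.1 of that paper asserts $\gamma Q\le4$ and $\gamma\|h\|_{1}\le2$, whereas $M=3$ already gives the limits $52/5$ and $26/5$.
Next, in either LASSO example, multiply $\beta^{*}$, $\sigma$, $\varepsilon$ and $\pre$ by $L>0$, keeping $\kappa$ fixed.
The assumptions are preserved, and $\lambda$ and $h$ are multiplied by $L$.
The $\ell_{1}$ bound without the factor $\kappa\sigma$ does not change, so it fails for large $L$.

\end{document}
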